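# The Query Complexity of Learning Hereditary Elementary Formal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *hereditary elementary formal system* (HEFS) is a logic program over strings in which every argument in the body of a clause is a substring of an argument of its head. Let $m$, $k$, $t$ and $r$ bound the number of clauses, the variable occurrences in a head, the atoms in a body, and the arity. For a fixed signature and fixed $k,t,r\ge1$, Sakamoto, Hirata and Arimura gave a learner using $O(mn^{2r(t+1)+2k})$ equivalence and predicate membership queries, where $n$ bounds the length of counterexamples. We give a polynomial-time learner using $O(mn^{2r(t+1)+k-3}\log n)$ queries. We prove that this is optimal up to a polylogarithmic factor when $t\ge2$ and $n^{2r}\le m\le n^{O(1)}$. The lower bound needs no complexity assumption. It concerns deterministic learners whose hypotheses have polynomial size, boundedly many variable occurrences per head, and the one-predicate signature of the target. Equivalence means equality of least Herbrand models, which for $r=1$ is equality of languages. In the same setting, terminating HEFSs with unbounded bodies need $2^{\Omega(n)}$ queries, even for $k=r=1$ and with dependency queries. This answers the predicate membership case of a question of the same authors. Finally, we raise their lower bound for learning from entailment from $\Omega(mn^{r/2})$ to $\Omega(mn^{2r})$, for $k\ge r$ and $4r+20\le m\le2^{n/4}$.

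## 1 Introduction

Elementary formal systems go back to Smullyan [14], and Arikawa, Shinohara and Yamamoto [5] developed them as logic programs for language learning. Miyano, Shinohara and Shinohara [11] singled out the hereditary systems and arranged them in the hierarchy HEFS$(m,k,t,r)$. A star in place of a parameter means that it is unbounded.

In Angluin's query model [2], Sakakibara [12] learned a subclass of HEFSs with *equivalence queries* (EQs) and *predicate membership queries* (PMQs), extending Angluin's algorithm for context-free grammars [1]. Sakamoto, Hirata and Arimura [13] treated the whole class HEFS$(*,k,t,r)$. Their Theorem 31 gives the bounds $O(p^tmn^{2k+2rt})$ on EQs and $O(p^{t+1}mn^{2k+2r(t+1)})$ on PMQs, where $p$ is the number of predicates.

To remove $t$ from the exponent, they passed to the terminating systems THEFS$(*,k,*,r)$ and allowed entailment and dependency queries. For that model they proved a lower bound of $\Omega(mn^{r/2})$. They asked whether THEFS$(*,k,*,r)$ can be learned from EQs with predicate or entailment membership queries alone. To our knowledge, these remain the best bounds for these classes.

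Our main result identifies the exponent of $n$ in the total number of queries for HEFS$(*,k,t,r)$ as
$$e=2r(t+1)+k-3=2rt+(2r-2)+(k-1).$$
The three summands correspond to three choices: the body of a missing clause, the atom at which it is missing, and the positions of its variables. Theorem 6 attains this exponent in polynomial time, lowering that of [13] by $k+3$. Theorem 12 shows that it cannot be lowered further, for $t\ge2$ and polynomially bounded $m\ge n^{2r}$. This remains true if the hypotheses may have arbitrarily long bodies.

Next we let $t$ grow. One unary predicate then suffices to make THEFS$(*,1,*,1)$ unlearnable in polynomial time from EQs, PMQs and dependency queries. More precisely, hypotheses with $S$ clauses lead to $2^{\Theta(n\log n/\log S)}$ queries, for $S$ between a large enough polynomial and a small enough exponential in $n$.

As in [13], the hypotheses use the signature of the target. The lower bounds just described make no claim about learners that invent predicates. Our last result has no such restriction: the VC-dimension of THEFS$(m,k,*,r)$ is $\Theta(mn^{2r})$ under the conditions of Theorem 16. Fig. 1 collects the results.

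Fig. 1. Total numbers of queries for fixed signatures. The theorems give the signatures and parameter ranges. The first two rows assume polynomial-size hypotheses. EntMQ and DQ denote entailment membership and dependency queries.

| Class | Queries | In [13] | Here |
|---|---|---|---|
| HEFS$(*,k,t,r)$, $t\ge2$ | EQ+PMQ | $O(mn^{e+k+3})$ | $\tilde\Theta(mn^{e})$ (Th6, Th12) |
| THEFS$(*,k,*,r)$ | EQ+PMQ | open | $2^{\Omega(n)}$, even with DQ (Th14) |
| THEFS$(*,k,*,r)$ | EQ+EntMQ | $\Omega(mn^{r/2})$, $k\ge4r$ | $\Omega(mn^{2r})$, $k\ge r$ (Th16) |

Several ideas come from earlier work. Our weight updates are those of Littlestone's Winnow [9]. Our adversary builds on Angluin's approximate fingerprints [3]. Hellerstein, Kletenik, Sellie and Servedio [8] proved a trade-off of the same form as ours for DNF formulas with EQs only. We adapt their random choice of terms, and also the sampling of the version space that they take from Bshouty *et al.* [7]. Making membership queries useless is the theme of Angluin and Kharitonov [4], who use cryptography. Here we use clauses of the target itself. The passage from VC-dimension to queries is due to Maass and Turán [10]; see [6] for the VC-dimension of other first-order classes.

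## 2 Preliminaries

### 2.1 Hereditary elementary formal systems

A *signature* consists of a finite alphabet $\Sigma$ and $p$ predicate symbols, each of arity at most $r$. A *pattern* is a nonempty string of letters and variables. An *atom* is a predicate applied to patterns. A *clause* $A\leftarrow A_1,\dots,A_l$ has an atom as its head and a finite set of atoms as its body. Substitutions replace variables by patterns, and so never erase them.

A clause is *hereditary* if each body argument is a substring of some head argument. An HEFS is a finite set of hereditary clauses. It belongs to HEFS$(m,k,t,r)$ if it has at most $m$ clauses, each with at most $k$ variable occurrences in its head and at most $t$ atoms in its body. The *least Herbrand model* $M(H)$ is the set of ground atoms derivable from $H$.

The *dependency relation* of $H$ is the transitive closure of the relation between the head and the body atoms of ground instances of its clauses. The system is *terminating* if this relation has no infinite descending chain. THEFS$(m,k,t,r)$ consists of the terminating members of HEFS$(m,k,t,r)$.

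The *width* of an atom is the length of its longest argument. It is within a factor $r$ of the size used in [13]. Let $X_n$ be the set of ground atoms of width at most $n$. Let $At(A)$ be the set of atoms whose arguments are all substrings of arguments of $A$. For $A\in X_n$ we have $At(A)\subseteq X_n$ and $\#At(A)=O(pn^{2r})$. Every derivation of $A$ stays inside $At(A)$. Hence $M(H)\cap At(A)$ is computable in polynomial time for fixed $k$ and $r$.

Implied constants may depend on $\Sigma$ and on the parameters declared fixed. We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2.

**Definition 1** A clause *fires at* a ground atom $B$ *from* a set $Y$ if it has a ground instance with head $B$ and body contained in $Y$.

**Lemma 2** If $A\in M(H)\setminus Y$, then a clause of $H$ fires from $Y\cap M(H)$ at some $B\in(At(A)\cap M(H))\setminus Y$.

PROOF. Choose $B$ in this nonempty set with a derivation of least height. The body atoms in its last step lie in $At(A)\cap M(H)$ and have lower derivations. So they lie in $Y$. □

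### 2.2 Learning models

Let $H_*$ be the target and $M_*=M(H_*)$. A PMQ asks whether a ground atom is in $M_*$. An EQ presents an HEFS $H$ over the given signature. It receives "yes" if $M(H)=M_*$, and otherwise an atom on which the two models differ. An EntMQ asks whether $H_*$ entails a clause. A DQ asks whether a pair of atoms is in the dependency relation of $H_*$.

In the *language semantics*, an EQ compares only one distinguished unary predicate. Our upper bounds hold there unchanged, because they use only that a counterexample separates the two models. If the signature has just one predicate and it is unary, the two semantics coincide and PMQs are ordinary membership queries.

Learners are deterministic and finish with an EQ answered "yes". A learner runs in *polynomial time* if, at every stage, its time is polynomial in $p$, the size of $H_*$ and the size of the longest counterexample so far.

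**Definition 3** A learner *needs $Q$ queries at width $n$* on a class if, for some target in the class, its first $Q$ queries can be answered correctly so that every EQ among them receives a counterexample in $X_n$.

## 3 Learning HEFSs with Fewer Queries

In Sections 3.1 and 3.2 we fix $k,t,r\ge1$ and a bound $n\ge2$. A clause means a clause allowed in HEFS$(*,k,t,r)$, with its variables named $x_1,x_2,\dots$ in order of first occurrence.

The learner keeps nonnegative weights $\omega(C)$ on clauses, finitely many of them positive. Let $\omega(B,Y)$ be the total weight of the clauses that fire at $B$ from $Y$. We first show how to turn such weights into a hypothesis.

### 3.1 Meets of clauses

A *placed clause* is a clause together with a positive length for each variable, such that the head gets width at most $n$. It *matches* a ground atom $B$ if a substitution with these lengths takes its head to $B$.

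Write the head arguments one after another on cells $0,1,2,\dots$. A letter occupies one cell, and a variable occurrence occupies an interval. For each clause, fix an order of the body atoms and an occurrence in the head of each body argument. Each body argument then occupies an interval whose ends cut no variable occurrence.

Let $s_1<\dots<s_l$ be the first cells of the variable occurrences, and let $x_{v(j)}$ be the variable at occurrence $j$. Put $o_j=s_j-s_1$ if $v(j)=1$, and $o_j=s_j$ otherwise. In particular $o_1=0$. Occurrence $j$ occupies
$$[\,o_j+\alpha_{v(j)},\ o_j+\beta_{v(j)}\,),$$
where $\alpha_1=s_1$, $\alpha_i=0$ for $i>1$, and $\beta_i-\alpha_i$ is the length of $x_i$.

The *type* of the placed clause consists of:

- the head predicate and the lengths of its arguments;
- $l$, the map $v$, and $o_2,\dots,o_l$;
- the predicates of the body atoms and the intervals of their arguments.

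The placed clauses that match a given atom have at most $K_1=O(p^tn^{2rt+k-1})$ types. Those of the same type yield the same ground body.

Let $\mathcal G$ be a nonempty family of placed clauses of one type, all matching $B$. Let $\alpha_i^*$ be the largest $\alpha_i$ in $\mathcal G$, and $\beta_i^*$ the smallest $\beta_i$. In $B$, replace each nonempty interval $[o_j+\alpha^*_{v(j)},o_j+\beta^*_{v(j)})$ by the variable $x_{v(j)}$. Take the result as a head, and read off a body from the intervals in the type. We call this clause the *meet* of $\mathcal G$.

**Lemma 4** The meet is an instance of every member of $\mathcal G$, and their common ground instance with head $B$ is an instance of the meet. The meet does not depend on the choice of the common match $B$. It equals the meet of a subfamily with at most $k+1$ members.

PROOF. Fix a member. Each new variable occurrence lies inside the corresponding occurrence of that member, at the same relative position for all occurrences of one variable. So the body intervals cut no new occurrence. Also, the meet is obtained from the member by substituting for each $x_i$ either a ground string or a pattern $ux_iu'$, with $u,u'$ ground and possibly empty. Restoring the letters of $B$ gives the common ground instance.

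For independence of $B$, we show that $\mathcal G$ determines the letter in every cell $z$ outside the new variables. This is clear if some member has a letter at $z$. In particular it holds for $z<\alpha_1^*$.

Otherwise $z$ lies in a variable occurrence of every member. Choose a member $C$ for which the number $j$ of this occurrence is largest, and put $i=v(j)$. If $z\ge o_j+\beta_i^*$, then $z$ lies in a later occurrence of the member attaining $\beta_i^*$, contrary to the choice of $j$. Since $z$ is outside the new variables, it follows that $z<o_j+\alpha_i^*$. Thus $\alpha_i^*$ exceeds the value of $\alpha_i$ in $C$, which forces $i=1$. Now $C$ requires cells $z$ and $z-o_j$ to hold the same letter, and $z-o_j<\alpha_1^*$. So the letter is determined.

Finally, at most $k+1$ members suffice to attain $\alpha_1^*$ and all the $\beta_i^*$. □

**Lemma 5** From $\omega$ one can compute, in time polynomial in $p$, $n$ and the description of $\omega$, a system $H_\omega\in$ HEFS$(*,k,t,r)$ with the following properties, for all $B\in X_n$ and all $Y$.

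(i) If $\omega(B,Y)\ge1$, then a clause of $H_\omega$ fires at $B$ from $Y$.

(ii) If a clause of $H_\omega$ fires at $B$ from $Y$, then $\omega(B,Y)\ge1/K_1$.

PROOF. Each clause has at most $n^k$ placements. Enumerate the families of at most $k+1$ placed clauses of positive weight and equal type. Finding a common match amounts to solving equalities among cells and letters. If a match exists, compute the meet. Put it into $H_\omega$ if the clauses of which it is an instance have total weight at least $1/K_1$. The instance test takes polynomial time, since there are at most $k$ variables and all occur in the head. Property (ii) is immediate.

For (i), choose a witnessing placement for each clause of positive weight that fires at $B$ from $Y$. Those of some one type have total weight at least $1/K_1$. By Lemma 4, their meet belongs to $H_\omega$ and fires at $B$ from $Y$. □

### 3.2 The learning algorithm

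Let $F$ be the least set of ground atoms such that $\omega(B,F)\ge1$ implies $B\in F$. It changes with $\omega$. The set $F\cap At(A)$ is computable in polynomial time by forward chaining. Lemma 5(i) gives $F\cap X_n\subseteq M(H_\omega)$.

The learner queries all of $At(A)$ only when $F$ is wrong about $A$. It handles the other errors of $H_\omega$ with at most $t+1$ PMQs each.

Let $K_0=(pn)^{O(1)}$ bound the number of clauses whose head has a given atom of $X_n$ as an instance. These clauses can be listed in polynomial time. Let $Lay(A)$ be the set of atoms in $At(A)$ of the same width as $A$. Unless this width is zero, each of them has a longest argument of $A$ among its arguments. Hence
$$\#Lay(A)\le K_2=O(pn^{2r-2})\qquad(A\in X_n).$$

Fig. 2. The learning algorithm. Initially all weights are zero.

> **Main loop**
>
> 1. Ask EQ$(H_\omega)$. Stop on "yes". Otherwise let $E$ be the counterexample.
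> 2. If $E\notin M(H_\omega)$ or $E\in F$, call Repair$(E)$ and go to 1.
> 3. Find a ground instance $B\leftarrow Y$ of a clause of $H_\omega$ with $B\in At(E)\setminus F$ and $Y\subseteq F$. Ask PMQs on $B$ and on the members of $Y$.
> 4. If $F$ and $M_*$ differ on one of these atoms, call Repair on one such atom. Otherwise call Demote$(B,Y)$. Go to 1.
>
> **Demote$(B,Y)$**
>
> Set to zero the weight of every clause that fires at $B$ from $Y$.
>
> **Repair$(A)$**
>
> Determine $Y=M_*\cap At(A)$ by PMQs.
>
> (a) If some $B\in At(A)\setminus Y$ has $\omega(B,Y)\ge1$, call Demote$(B,Y)$.
>
> (b) Otherwise choose $A'\in Y\setminus F$ of least width. Simultaneously, for all clauses $C$ that fire from $F$ at some atom of $Lay(A')\setminus F$, replace $\omega(C)$ by $\max\{2\omega(C),1/K_0\}$.

**Theorem 6** For fixed $k,t,r\ge1$, the class HEFS$(*,k,t,r)$ is learnable in polynomial time, with hypotheses in the same class, using
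$$O\big(p^{t+1}\,m\,n^{2r(t+1)+k-3}\log(pn)\big)$$
EQs and PMQs in total. Here $m\ge1$ bounds the number of target clauses and $n\ge2$ bounds the width of the counterexamples. Neither need be known in advance.

PROOF. Suppose first that $n$ is known. We check that the steps of Fig. 2 can be carried out.

Repair is called only on atoms where $F$ and $M_*$ differ. For line 2 this follows from $F\cap X_n\subseteq M(H_\omega)$. At line 3 we have $E\in M(H_\omega)\setminus F$, so the instance exists by Lemma 2. If case (a) of Repair fails, induction on the construction of $F$ gives $F\cap At(A)\subseteq Y$. Then $A\in Y\setminus F$, so $A'$ exists.

Every call of Demote has $Y\subseteq M_*$ and $B\notin M_*$. Hence the weight of a target clause never decreases.

Call an execution of (b) a *promotion*. By Lemma 2, a target clause $C$ then fires from $F$ at some $B\in(At(A')\cap M_*)\setminus F$. The choice of $A'$ gives $B\in Lay(A')$, so $C$ is promoted. Since $B\notin F$, its weight was below 1. This can happen to one target clause at most $2+\log K_0$ times. Thus the number of promotions is at most
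$$P=m(2+\log K_0).$$

At each atom of $Lay(A')\setminus F$, at most $K_0$ clauses fire from $F$, and their total weight is below 1. So a promotion adds at most $2K_2$ to the total weight.

A demotion in (a) removes weight at least 1, so there are at most $2K_2P$ of them. A demotion at line 4 removes at least $1/K_1$ by Lemma 5(ii), so there are at most $2K_1K_2P$ of them.

Every round but the last performs a promotion or a demotion. A round costs at most $t+2$ queries, plus $O(pn^{2r})$ if it calls Repair. The total is therefore
$$O\big(K_1K_2P+pn^{2r}K_2P\big),$$
which is the stated bound. At most $K_0K_2P$ clauses ever have positive weight, and all weights are multiples of $1/K_0$ below 2. So the running time is polynomial.

If $n$ is unknown, start with $n=2$. Whenever a wider counterexample arrives, restart with the least power of two that is at least its width. The bounds for the separate runs sum geometrically. □

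### 3.3 Unbounded bodies

The next bound disregards computation time. Its purpose is to show that Theorem 14 is sharp. The sampling step follows [7,8].

**Theorem 7** Fix a signature, $k$ and $c$. There is a constant $c'$ such that, for $n^{c'}\le S\le2^n$, some learner for HEFS$(n^c,k,*,r)$ with hypotheses in HEFS$(S,k,*,r)$ receives "yes" or a counterexample outside $X_n$ within $2^{O(n\log n/\log S)}$ EQs and PMQs. If the only predicate is unary, the hypotheses can be made terminating.

PROOF. Let $\Delta=n^{O(1)}$ bound, for all $A\in X_n$, the number of pairs consisting of a head with at most $k$ variable occurrences and a substitution taking it into $At(A)$. Variables are named in order of occurrence. In particular $\#At(A)\le\Delta$. Choose $c'\ge1$ with $n(\Delta+1)n^c\le n^{c'}$, and put
$$j=\Big\lfloor\frac{\log S}{c'\log n}\Big\rfloor,\qquad\rho=j(\Delta+1),\qquad\varepsilon=\frac1{2\rho\Delta(\#X_n)^{1/j}}.$$
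Then $1\le j\le n$.

Let $V$ be the set of systems in the class whose heads have width at most $n$ and which agree with all answers so far. It contains the target with its wider clauses deleted, and $\log\#V=n^{O(1)}$.

If some atom of $X_n$ is true in a fraction of $V$ lying in $[\varepsilon,1-\varepsilon]$, ask a PMQ on it. Otherwise let $R\subseteq X_n$ be the set of atoms true in most members of $V$. We construct $H$ with $M(H)\cap X_n=R$ and ask EQ$(H)$. Either query ends the run or removes at least a fraction $\varepsilon$ of $V$. Since $\#X_n=2^{O(n)}$, the number of queries is $n^{O(1)}2^{O(n/j)}=2^{O(n\log n/\log S)}$.

To construct $H$, draw $G_1,\dots,G_\rho$ independently and uniformly from $V$. Call $i$ *bad for* $A$ if $M(G_i)$ and $R$ differ on $At(A)$. For a fixed $A\in X_n$, the probability of at least $j$ bad indices is at most $(\rho\Delta\varepsilon)^j=2^{-j}/\#X_n$. So we can fix a sample in which every $A\in X_n$ has fewer than $j$ bad indices.

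For every choice of $j$ distinct indices, and of one clause from each of these systems, all with the same head, put into $H$ the clause with that head and the union of their bodies. This gives at most $(\rho n^c)^j\le S$ clauses.

Suppose that such a clause fires at $A\in X_n$ from $R$. One of its $j$ indices is not bad for $A$, and so $A\in R$. Hence $M(H)\cap X_n\subseteq R$.

Conversely, suppose $A\in R\setminus M(H)$. More than $j\Delta$ indices $i$ are not bad for $A$. For each of them, Lemma 2 gives a clause of $G_i$ that fires from $M(H)$ at an atom of $At(A)\setminus M(H)$. At least $j$ of these clauses use the same head and substitution. Their union is in $H$ and derives that atom, a contradiction.

With one unary predicate, delete the clauses whose head occurs in their body. The remaining clauses strictly decrease length. □

## 4 Lower Bounds for Learning HEFSs

Let $\mathcal S_r$ be the signature with alphabet $\{0,1,\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$ and a single predicate $q$, of arity $r$. We construct a random target and a fixed set $R$ of atoms with two properties. On each single atom, the target almost always agrees with $R$. Yet no small hypothesis defines $R$.

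### 4.1 A family of targets

The construction has positive integer parameters $k,t,r,N,n_0,n_1,\mu$ and an integer $\lambda$, where
$$t\ge2,\qquad n_1+2n_0\le N,\qquad0\le\lambda\le N.$$
As before, $e=2rt+(2r-2)+(k-1)$.

**Words.** We use *keys* $\kappa_1,\dots,\kappa_N$. In the *keyed version* they are distinct binary strings of length $\lceil\log N\rceil$. In the *plain version*, used only with $k=1$, they are empty.

The *tag blocks* are $\mathtt a$ and $\mathtt b$. The *data blocks* are $\kappa_i0$ and $\kappa_i1$, and the last letter of a data block is its *bit*. For a sequence of blocks put $\langle\beta_1,\dots,\beta_l\rangle=\mathtt c\beta_1\mathtt c\cdots\mathtt c\beta_l\mathtt c$, with $\langle\,\rangle=\mathtt c$. For a *tag* $g\in\{\mathtt a,\mathtt b\}^\lambda$ and $y\in\{0,1\}^N$, put
$$W(g,y)=\langle g_1,\dots,g_\lambda,\kappa_1y_1,\dots,\kappa_Ny_N\rangle.$$
Call $y$ *mixed* if it has $1^{n_1}0^{n_0}$ or $0^{n_0}1^{n_1}$ as a subsequence.

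**An automaton.** We use a partial deterministic automaton that reads blocks. Its states are the following.

- $\mathsf{sub}_i$, for $0\le i\le n_0+n_1$, accepts if the bits contain the last $i$ letters of $1^{n_1}0^{n_0}$ as a subsequence. For $i>0$ it moves to $\mathsf{sub}_{i-1}$ on the awaited bit and loops otherwise. The state $\mathsf{sub}_0$ is final and always loops.
- $\mathsf{bit}_i$, for $i\in[N]$, accepts if there is an $i$-th data block and its bit is 1. It loops on tag blocks. For $i>1$ it moves to $\mathsf{bit}_{i-1}$ on data blocks, and $\mathsf{bit}_1$ moves to $\mathsf{sub}_0$ on bit 1.
- $\mathsf{fmt}_i$, for $0\le i\le\lambda+N$, accepts exactly the sequences formed by the last $i$ blocks of some $W(g,y)$. For $i>0$ it moves to $\mathsf{fmt}_{i-1}$ on the blocks allowed at that position. The state $\mathsf{fmt}_0$ is final.

Number the states $1,\dots,L$ in the order listed. Then $L\le3N+\lambda+2$, and no transition increases the state. Abbreviate $\mathsf{sub}=\mathsf{sub}_{n_0+n_1}$ and $\mathsf{fmt}=\mathsf{fmt}_{\lambda+N}$.

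**Atoms.** For $J\in\{0,\dots,N\}^{2r-2}$, let $\sigma(J)$ be the list of the $r-1$ strings $\mathtt b^{J_{2l-1}+1}\mathtt d\,\mathtt b^{J_{2l}+1}$, $1\le l<r$. For a state $j$ and $I=(i,i',J)\in\{0,\dots,N\}^{2r}$, define
$$\begin{aligned}
\mathit{Fwd}_j(w)&=q(w\,\mathtt d\,\mathtt a^j,\ \mathtt c,\dots,\mathtt c),\\
\mathit{Bwd}_j(w)&=q(\mathtt a^j\mathtt d\,w,\ \mathtt c,\dots,\mathtt c),\\
P_I(w)&=q(\mathtt b^{i+1}\mathtt a^L\mathtt d\,w\,\mathtt d\,\mathtt a^L\mathtt b^{i'+1},\ \sigma(J)),\\
T_J(w)&=q(\mathtt d\,\mathtt b^{N+1}\mathtt d\,\mathtt b^{N+1}\mathtt a^L\mathtt d\,w\,\mathtt d\,\mathtt a^L\mathtt b^{N+1},\ \sigma(J)).
\end{aligned}$$
In $\mathit{Fwd}_j(w)$, the string $w$ will always begin with $\mathtt c$. The first letter therefore distinguishes the four kinds. An atom of one of these kinds determines its subscript and $w$.

The atoms $T_J(W(g,y))$ are the *top atoms* with tag $g$. All other ground atoms are *ordinary*. We write $\mathbf0$ for a tuple of zeros. For $r=1$, the only $J$ is the empty tuple $\mathbf0$.

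**Background clauses.** Let $w$ stand for the pattern $\mathtt cx\mathtt c$. Every target contains the following clauses.

(B1) For each transition from $j$ to $j'$ on a block $\beta$, the clauses
$$\mathit{Fwd}_j(\mathtt c\beta\mathtt cx)\leftarrow\mathit{Fwd}_{j'}(\mathtt cx),\qquad\mathit{Bwd}_j(x\mathtt c\beta\mathtt c)\leftarrow\mathit{Bwd}_{j'}(x\mathtt c),$$
and the same two clauses with $x$ deleted. For each final state $j$, the facts $\mathit{Fwd}_j(\mathtt c)$ and $\mathit{Bwd}_j(\mathtt c)$.

(B2) The clause $P_{\mathbf0}(w)\leftarrow\mathit{Fwd}_{\mathsf{fmt}}(w)$ and, for $I\ne\mathbf0$, the clause
$$P_I(w)\leftarrow P_{I'}(w),\ \mathit{Fwd}_{\mathsf{bit}_i}(w).$$
Here $i$ is the first nonzero entry of $I$, and $I'$ has that entry replaced by 0.

(B3) The clauses $T_{\mathbf0}(w)\leftarrow\mathit{Fwd}_{\mathsf{fmt}}(w),\mathit{Fwd}_{\mathsf{sub}}(w)$ and $T_{\mathbf0}(w)\leftarrow\mathit{Fwd}_{\mathsf{fmt}}(w),\mathit{Bwd}_{\mathsf{sub}}(w)$.

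(B4) For $J\ne\mathbf0$, the clauses $T_J(w)\leftarrow T_{\mathbf0}(w)$ and $T_{\mathbf0}(w)\leftarrow T_J(w),P_{(0,0,J)}(w)$.

These are $O(N^{2r})$ clauses, and they form a member of HEFS$(*,1,2,r)$.

**Hidden clauses.** For each tag $g$, choose $\mu$ tuples from $[N]^e$, independently and uniformly. Split each tuple as $(I_1,\dots,I_t,J,Z)$, where each $I_l$ has $2r$ entries, $J$ has $2r-2$, and $Z$ has $k-1$.

In $W(g,1^N)$, consider the maximal runs of data blocks whose indices are not in $Z$. Replace each run, with the separators inside it, by a new variable. The resulting pattern $\pi$ has at most $k$ variable occurrences. Add the clause
$$T_J(\pi)\leftarrow P_{I_1}(\pi),\dots,P_{I_t}(\pi).$$
The keys ensure that $W(g',y)$ is an instance of $\pi$ exactly when $g'=g$ and $y_i=1$ for all $i$ in $Z$.

The target $H_*$ thus lies in HEFS$(*,k,t,r)$ and has at most $2^\lambda\mu+O(N^{2r})$ clauses. We say that $y$ *covers* a tuple if $y_i=1$ for each nonzero entry $i$.

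**Lemma 8** (1) The ordinary atoms in $M_*$ form a set $M_0$ that does not depend on the hidden clauses. It consists of:

- the atoms $\mathit{Fwd}_j(\langle\beta_1,\dots,\beta_l\rangle)$ whose block sequence is accepted from $j$;
- the atoms $\mathit{Bwd}_j(\langle\beta_1,\dots,\beta_l\rangle)$ whose reversed block sequence is accepted from $j$;
- the atoms $P_I(W(g,y))$ such that $y$ covers $I$.

(2) $T_J(W(g,y))\in M_*$ if and only if one of the following holds:

(a) $y$ is mixed;

(b) $y$ covers a tuple chosen for $g$;

(c) a tuple chosen for $g$ has $J$ as its $J$-part, and $y$ covers its other parts.

PROOF. Only (B1) derives atoms of the first two kinds, and induction on length gives their description. Only (B2) derives atoms $P_I(w)$, and we use induction on the number of nonzero entries of $I$. Every derivation of an atom $T_J(w)$ uses $\mathit{Fwd}_{\mathsf{fmt}}(w)$, so every derivable atom of this kind is a top atom. This proves (1).

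Fix $W=W(g,y)$. The clauses (B3) derive $T_{\mathbf0}(W)$ exactly in case (a). A hidden clause derives $T_J(W)$ exactly in case (c). For $r=1$ this finishes the proof, since (b) and (c) coincide.

For $r>1$, the clauses (B4) pass from an atom $T_J(W)$ derived by a hidden clause to $T_{\mathbf0}(W)$ exactly when $y$ also covers $J$. This is case (b). Their only other effect is to derive every $T_J(W)$ from $T_{\mathbf0}(W)$. □

### 4.2 The adversary

Define
$$R=M_0\cup\{\,T_J(W(g,y))\mid y\text{ is mixed or has fewer than }2n_0\text{ zeros}\,\},$$
$$\eta=\max\Big\{\big(1-(1-2n_0/N)^e\big)^\mu,\ \ 2\mu(2n_1/N)^e\Big\}.$$

**Lemma 9** For each top atom, the probability that $M_*$ and $R$ differ on it is at most $\eta$.

PROOF. Let the atom be $T_J(W(g,y))$. If $y$ is mixed, both sets contain it.

If $y$ has fewer than $2n_0$ zeros, it covers each tuple with probability at least $(1-2n_0/N)^e$. So the first term of $\eta$ bounds the probability that (b) fails.

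In the remaining case, $y$ is not mixed and has at least $2n_0$ zeros. We claim that it has fewer than $2n_1$ ones. Otherwise cut $y$ after its $n_1$-th one. Both sides contain at least $n_1$ ones, and one side contains at least $n_0$ zeros, so $y$ would be mixed.

Hence (b) has probability at most $\mu(2n_1/N)^e$. Also, (c) has probability at most $\mu N^{-(2r-2)}(2n_1/N)^{e-(2r-2)}$, which is no larger. □

A hypothesis may use every intermediate atom of the background. The next lemma shows that this does not help it to define $R$. The reason is that the test for being mixed looks for zeros last. On a vector with few zeros, none of its true intermediate atoms certifies the presence of ones.

**Lemma 10** Let $n$ be at least the width of the top atoms. Let $H\in$ HEFS$(S,k',*,r)$ be a system over $\mathcal S_r$, and suppose that
$$n_0n_1>4N\Lambda,\qquad\text{where }\Lambda=\ln\big(2Sn^{k'+2r}\big).\tag{$*$}$$
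Then, for every tag $g$, the sets $M(H)$ and $R$ differ on an atom of $X_n$ that is ordinary or is a top atom with tag $g$.

PROOF. Suppose that they agree on all such atoms. Draw $y$ with independent bits, each being 0 with probability $\delta=n_0/(2N)\le1/2$. By Markov's inequality, $y$ has fewer than $n_0$ zeros with probability at least $1/2$.

For such a $y$ we have $T_{\mathbf0}(W(g,y))\in M(H)$. Apply Lemma 2 with $Y$ the set of ordinary atoms. The top atoms in $At(T_{\mathbf0}(W(g,y)))$ are exactly the atoms $T_J(W(g,y))$, since all top atoms have first arguments of the same length. So a clause of $H$ fires at one of them from $M_0$.

Record $J$, the clause, and the lengths substituted for its variables. There are at most $Sn^{k'+2r}$ possible records. Hence one record is shared by a set $\mathcal Y$ of vectors, each with fewer than $n_0$ zeros, such that
$$\Pr[y\in\mathcal Y]\ge\exp(-\Lambda).$$

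Fix this record and let $z$ range over $\{0,1\}^N$. Each position of $T_J(W(g,z))$ holds a fixed letter or one bit $z_i$. So the head matches this atom with the recorded lengths exactly when $z$ satisfies a system of equations of the forms $z_i=0$, $z_i=1$ and $z_i=z_j$ with $i\ne j$. Each body atom is then an atom $B(z)$ read off from fixed intervals of $T_J(W(g,z))$.

*Claim.* For each body atom there is a set $U_B\subseteq[N]$ with the following property. Every $y\in\mathcal Y$ is 1 on $U_B$, and $B(z)\in M_0$ whenever $z\le y$ coordinatewise and $z$ is 1 on $U_B$.

To see this, note that $B(y)\in M_0$ and that $\mathtt c$ occurs in a top atom only as a separator of $W(g,y)$. So the blocks of $B(y)$ are consecutive whole blocks of $W(g,y)$. Changing bits preserves these block positions, the kind of the atom and its subscript. There are four cases.

- For $P_I$, take the nonzero entries of $I$.
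- For a state $\mathsf{bit}_i$, take the one index tested.
- For a state $\mathsf{fmt}_i$, take the empty set, since acceptance does not depend on the bits.
- For a state $\mathsf{sub}_i$, take the empty set. As $y$ has fewer than $n_0$ zeros, we have $i<n_0$. The state then asks only for $i$ zeros, and these remain in every $z\le y$.

This proves the claim.

Add to the system the equations $z_i=1$ for $i\in U_B$, for all body atoms. Let $U$ be the set of indices occurring in the resulting system. Every member of $\mathcal Y$ satisfies the system.

Split $U$ into the connected components defined by the equations $z_i=z_j$. A component of size $s$ with a prescribed value is satisfied by the random vector with probability at most $(1-\delta)^s$. Any other component has $s\ge2$ and is satisfied with probability
$$\delta^s+(1-\delta)^s\le(1-\delta)^{s-1}\le(1-\delta)^{s/2}.$$
By independence, $\exp(-\Lambda)\le\exp(-\delta\,\#U/2)$. Therefore $\#U\le4N\Lambda/n_0<n_1$.

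Take $y\in\mathcal Y$. Let $z$ agree with $y$ on $U$ and be 0 elsewhere. Then $z$ satisfies the system, and all body atoms $B(z)$ lie in $M_0\cap X_n\subseteq M(H)$. Thus $T_J(W(g,z))\in M(H)$.

But $z$ has fewer than $n_1$ ones. So it is not mixed, and it has more than $N-n_1\ge2n_0$ zeros. Hence $T_J(W(g,z))\notin R$, a contradiction. □

**Lemma 11** If $n$ is at least the width of the top atoms and $(*)$ holds, then every learner with hypotheses in HEFS$(S,k',*,r)$ needs $2^\lambda\lfloor1/(2\eta)\rfloor$ EQs and PMQs at width $n$ on these targets.

PROOF. Call a tag *open* until it has been charged $\lfloor1/(2\eta)\rfloor$ times. As long as some tag is open, answer as follows.

- Answer a PMQ on an ordinary atom according to $M_0$.
- Answer a PMQ on a top atom with an open tag according to $R$, and charge that tag.
- For an EQ, choose an open tag, return the atom given by Lemma 10, and charge that tag.

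By Lemma 9, the answers charged to a tag exclude at most half of the choices of its tuples. When the tag ceases to be open, fix a choice that has not been excluded, and use it for later PMQs with that tag.

By Lemma 8, the truth of a top atom depends only on the tuples of its own tag. So all the answers are consistent with a single target. Each query charges at most one tag, which gives the bound. □

### 4.3 HEFSs with bounded bodies

**Theorem 12** Fix $k,r\ge1$, $t\ge2$, $k'$ and $c\ge2r$, and put $e=2r(t+1)+k-3$. Let $n$ be sufficiently large and $n^{2r}\le m\le n^c$. Over $\mathcal S_r$, every learner for HEFS$(m,k,t,r)$ with hypotheses in HEFS$(n^c,k',*,r)$ needs
$$\Omega\big(mn^e/(\log n)^{2e+2}\big)$$
EQs and PMQs at width $n$. This holds already for targets of size $O(mn)$.

PROOF. Use the keyed version with $S=n^c$, so that $\Lambda=O(\log n)$. Put
$$N=\Big\lfloor\frac n{2\log n}\Big\rfloor,\qquad n_0=\Big\lfloor\frac N{4e}\Big\rfloor,\qquad n_1=\Big\lfloor\frac{4N\Lambda}{n_0}\Big\rfloor+1,\qquad\mu=\lceil e\log N\rceil.$$
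Let $\lambda$ be the largest integer with $2^\lambda\mu\le m/2$.

Both $n_1$ and $\lambda$ are $O(\log n)$. For large $n$, the conditions of Section 4.1 and $(*)$ therefore hold. The top atoms have width $N\log N+O(N)\le n$. The background has $O(N^{2r})\le m/2$ clauses. So the targets have at most $m$ clauses, each of size $O(n)$.

Bernoulli's inequality gives $(1-2n_0/N)^e\ge1/2$. Thus the first term of $\eta$ is at most $2^{-\mu}\le N^{-e}$, and
$$\eta=O\big((\log n)^{2e+1}/n^e\big).$$
Since $2^\lambda=\Omega(m/\log n)$, Lemma 11 completes the proof. □

On these targets, a polynomial-time learner can write only hypotheses with $n^{O(1)}$ clauses. Together with Theorem 6, this gives our main conclusion.

**Corollary 13** Fix $k,r\ge1$ and $t\ge2$, and let $n^{2r}\le m\le n^{O(1)}$. Over $\mathcal S_r$, the optimal total number of EQs and PMQs for polynomial-time learning of HEFS$(*,k,t,r)$, with hypotheses in that class, is $mn^{2r(t+1)+k-3}$ up to a polylogarithmic factor.

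### 4.4 Terminating HEFSs with unbounded bodies

**Theorem 14** For every fixed $k'$ there is $\gamma>0$ such that the following holds for large $n$ and $n\le S\le2^{\gamma n}$. Over $\mathcal S_1$, every learner for THEFS$(n^2,1,*,1)$ with hypotheses in HEFS$(S,k',*,1)$ needs $2^{\Omega(n\log n/\log S)}$ queries at width $n$, even if it may use EQs, PMQs and DQs. This holds already for targets of size $O(n^4)$.

PROOF. Use the plain version with $k=r=1$ and $\lambda=0$. Here $e=2t$ and $\Lambda=\Theta(\log S)$. Put
$$N=\Big\lfloor\frac n{20}\Big\rfloor,\quad n_1=\Big\lfloor\frac N4\Big\rfloor,\quad n_0=\lceil20\Lambda\rceil,\quad\mu=N^2,\quad t=\Big\lfloor\frac{N\ln N}{8n_0}\Big\rfloor.$$
Choose $\gamma$ so that $n_0\le N/40$ for large $n$. Since also $n_0\ge20\ln N$, we have
$$5\ln N-1\le t\le N/160.$$
The conditions of Section 4.1 and $(*)$ hold. The top atoms have width $11N+O(1)\le n$, and there are at most $2N^2+O(N)$ clauses.

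We have $(1-2n_0/N)^{2t}\ge\exp(-8n_0t/N)\ge1/N$. Consequently
$$\eta\le\max\{\exp(-N),\,2N^24^{-t}\}=2N^24^{-t}.$$
For large $N$ we have $2^t\ge4N^2$. So Lemma 11 gives at least $2^t=2^{\Omega(n\log n/\log S)}$ queries.

It remains to deal with termination and DQs. For each letter $u$, add to every target the clauses
$$q(ux)\leftarrow q(x),q(u),\qquad q(xu)\leftarrow q(x),q(u).$$
No head has length one. So $q(u)$ is never derived, and the model is unchanged. The targets still have at most $n^2$ clauses, each of size $O(n^2)$.

Since (B4) is empty for $r=1$, every body argument is a proper substring of its head argument. Hence the targets are terminating. The added clauses make $q(w)$ depend on $q(w')$ for every nonempty proper substring $w'$ of $w$. Thus all targets have the same dependency relation, and DQs give no information. □

Theorem 7 matches this bound up to the constant in the exponent once $S\ge n^{c'}$. Taking $S$ polynomial in $n$ gives $2^{\Omega(n)}$ queries. Since $\mathcal S_1$ is admissible for every arity bound, we obtain the following answer to the predicate membership case of the question in [13].

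**Corollary 15** For all $k,r\ge1$ and every fixed $k'$, the class THEFS$(*,k,*,r)$ is not polynomial-time learnable from EQs, PMQs and DQs with hypotheses in HEFS$(*,k',*,r)$ over the given signature. This holds in both the language semantics and the least Herbrand model semantics.

### 4.5 Learning from entailment

Letting both ends of every argument address a bit also improves Theorem 45 of [13]. An *entailment equivalence query* compares the sets of entailed clauses. In particular, a ground fact entailed by just one of the two systems is a counterexample.

**Theorem 16** Fix $k\ge r\ge1$ and a signature with at least two letters, three unary predicates and a further predicate of arity $r$. For large $n$ and $4r+20\le m\le2^{n/4}$, the VC-dimension of THEFS$(m,k,*,r)$ on $X_n$ is $\Theta(mn^{2r})$. Every learner for this class needs $\Omega(mn^{2r})$ queries at width $n$. This holds with arbitrary hypotheses, with language, model or entailment equivalence queries, and with EntMQs and DQs.

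PROOF. There are $2^{O(n)}$ heads of width at most $n$, up to renaming, and $2^{O(n^{2r})}$ bodies for each. So the class has $2^{O(mn^{2r})}$ restrictions to $X_n$. This bounds the dimension from above.

For the lower bound, let $0,1,\mathtt a,\mathtt b$ now stand for four distinct strings of length two. The clauses below remove only whole such strings from the ends of arguments, so we may treat them as letters.

Let $p_0,f_1,f_2$ be unary, with $p_0$ distinguished, and let $q$ have arity $r$. For $u\in\{0,1\}$ and $l\in[r]$, take the $2r+10$ clauses
$$\begin{array}{lll}
f_1(\mathtt ax)\leftarrow f_1(x),&f_1(ux\mathtt b)\leftarrow f_1(x),&f_1(1xu)\leftarrow,\\
f_2(x\mathtt b)\leftarrow f_2(x),&f_2(\mathtt axu)\leftarrow f_2(x),&f_2(ux1)\leftarrow,\\
q(x_1,\dots,x_r)\leftarrow f_1(x_l),&q(x_1,\dots,x_r)\leftarrow f_2(x_l).
\end{array}$$
Let $N=\lfloor n/(20r)\rfloor$, $y\in\{0,1\}^{2rN}$ and $0\le i,j<rN$. Then $f_1(\mathtt a^iy\mathtt b^j)$ holds exactly when $y_{j+1}=1$, and $f_2(\mathtt a^iy\mathtt b^j)$ holds exactly when $y_{2rN-i}=1$.

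Divide the positions of $y$ into $2r$ consecutive segments of length $N$. A *transversal* $I$ selects one position from each segment. Define
$$Q_I(x)=q(\mathtt a^{i_1}x\mathtt b^{j_1},\dots,\mathtt a^{i_r}x\mathtt b^{j_r}),$$
where $j_l+1$ and $2rN-i_l$ are the positions selected in segments $l$ and $r+l$. Then $Q_I(y)$ holds exactly when $y$ has a 1 somewhere on $I$. Let $y^I$ be zero exactly on $I$. It follows that $Q_I(y^{I'})$ holds if and only if $I\ne I'$.

Take $m-2r-10\ge m/2$ distinct tags $g\in\{0,1\}^{\lceil\log m\rceil}$. For each tag choose any set $\mathcal T_g$ of transversals, and add the clause
$$p_0(g\,\mathtt a^{rN}x\,\mathtt b^{rN})\leftarrow\{\,Q_I(x)\mid I\notin\mathcal T_g\,\}.$$
The system is hereditary and terminating. It derives $p_0(g\,\mathtt a^{rN}y^I\mathtt b^{rN})$ exactly when $I\in\mathcal T_g$. These atoms have width $2\lceil\log m\rceil+8rN\le n$. So a set of $d\ge mN^{2r}/2$ atoms of $X_n$ is shattered.

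We include the standard adversary argument (cf. [10]) to show that the counterexamples stay in $X_n$. Start with the $2^d$ targets above. While more than $2^{0.92d}$ remain, some shattered atom is true in between one third and two thirds of them. Otherwise, by subadditivity of entropy, the logarithm of their number would be at most $d$ times the binary entropy of $1/3$, which is below $0.92d$.

Answer an equivalence query with such an atom, and any yes/no query by majority. Each answer keeps at least a third of the targets. Hence at least $0.08d/\log3=\Omega(mn^{2r})$ queries are needed. □

Like the bound it improves, this counts queries of all kinds together. For a fixed signature, it is within a factor $O(n)$ of the bound on equivalence queries in Theorem 42 of [13].

## 5 Conclusion

For $k,r\ge1$, $t\ge2$ and polynomially bounded $m\ge n^{2r}$, we have determined the number of EQs and PMQs needed to learn HEFS$(*,k,t,r)$ over $\mathcal S_r$ in polynomial time, up to polylogarithmic factors. The term $2rt$ in the exponent of [13] is unavoidable, while the coefficient of $k$ drops from 2 to 1. With unbounded bodies, termination and dependency queries do not make PMQs sufficient for polynomial-time learning over the given signature.

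Our matching lower bound does not cover $t=1$ or $m<n^{2r}$, and it does not address the dependence on the number of predicates. For $r>1$ it uses EQs on the whole least Herbrand model. It would be interesting to know the exponent when EQs compare only one language and the learner may redefine the other predicates.
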